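# On the Optimality of Value Iteration on Stochastic Shortest-Path Problems

Claude

*Autonomous unpublished manuscript*

On a stochastic shortest-path problem with $n$ states and $\|J^*\|/\underline g\le\kappa$, value iteration reaches relative error $\epsilon$ after $K\approx\kappa\ln(1/\epsilon)$ iterations. We prove that no algorithm reads the model essentially fewer times, unless it can retain an amount of information comparable to the model itself. An algorithm that sweeps the states in the order supplied, with memory bounded by any fixed polynomial in $n$, needs $K-3$ sweeps when $n$ is large. An asynchronous algorithm, which chooses states adaptively and writes down up to $n^{1-o(1)}$ bits per state, needs $\Omega(nK)$ backups. Both bounds are unconditional, allow randomization and unlimited computation, and hold for discounted problems too. We also show that approximating a linear program with $n$ variables and $O(\log n)$-bit coefficients within a constant factor takes $\Omega(n^{1/3})$ passes over the constraints, for any fixed polynomial memory.

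*Key words:* Markov decision processes; stochastic shortest-path problems; value iteration; lower bounds; communication complexity

## 1. Introduction

Value iteration is the basic algorithm for Markov decision processes. It keeps one number per state and examines one state at a time, so it applies to models that are generated on demand or are too large for memory. Its drawback is that each state must be examined many times.

For stochastic shortest-path problems (SSPs), Bonet [5] showed that the number of iterations is governed by the ratio $\kappa$ between the largest optimal cost and the smallest one-step cost. He proved a bound polynomial in $\kappa$ and the number of states. A concavity argument of Lincoln and Rantzer [17] gives $\kappa\ln(1/\epsilon)$ iterations for relative error $\epsilon$.

Many methods try to do better. Some extract more from each sweep, as do policy iteration, momentum methods and cutting-plane methods. Others choose the order of the backups, as do Gauss–Seidel schemes and real-time dynamic programming (Barto et al. [2]). For deterministic search, the theorem of Dechter and Pearl [8] limits what can be gained over A\*. This paper gives a worst-case optimality theorem for value iteration.

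We count visits to states. During a visit, an algorithm sees all the controls, costs and transition probabilities of one state, and may compute anything. Only the information that it takes away is limited. We prove two results.

1. If the states are swept in the order supplied, value iteration is optimal up to an *additive* constant number of sweeps. This holds against algorithms with any fixed polynomial amount of memory.
2. If the order is chosen adaptively, value iteration is optimal up to a constant factor in the total number of backups. This holds against algorithms that write down a subquadratic number of bits.

Earlier lower bounds are of a different kind. Those of Goyal and Grand-Clément [11] and Lee and Ryu [15] concern methods that see the model only through the vectors produced by the dynamic programming operator. Their hard instances are deterministic chains, which a single policy evaluation solves. Other bounds apply to particular algorithms (Fearnley [9], Zhong and Ye [23]), or show that the input must be read once (Chen and Wang [7]).

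Our proofs use communication complexity. The first result rests on pointer chasing (Papadimitriou and Sipser [21], Nisan and Wigderson [19], Guha and McGregor [12]). The second is closest in spirit to the hidden-pointer chasing of Assadi et al. [1], who obtained polynomial pass lower bounds for problems such as exact minimum cut with exponentially large capacities. For deterministic reachability and unweighted shortest paths, the lower bounds known to us stop at about a logarithmic number of passes when the memory is superlinear (Guruswami and Onak [13], Chen et al. [6]).

The difficulty in our setting is that all numbers are small and only an approximation is required. The dynamic programming operator is nonexpansive, so a difference between values that has shrunk cannot be amplified again. In particular, simulating a conjunction by averaging two successors halves the difference at each step. We instead represent a pointer by a *set* of states, drawn from a large family with small pairwise intersections, and let a control test the pointer by moving to a random element of the set. This loses almost nothing per step. The set family is that of Nisan and Wigderson [20]. The use of redundancy to make such random tests reliable is familiar from interactive proofs (Goldwasser et al. [10]).

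Section 2 fixes notation and recalls the upper bound. Section 3 specifies the problems and algorithms considered. Section 4 states and proves the main results. Section 5 derives a bound in terms of the number of states, which applies to linear programming, and §6 lists open problems.

## 2. Definitions, known facts, and notation

An SSP consists of:

- S1. a finite set $S$ made of a target state $t$ and $n$ other states, including an initial state $s_0$;
- S2. a finite nonempty set $U(s)$ of controls for each $s\ne t$;
- S3. transition probabilities $p(s,u,s')$;
- S4. positive costs $g(s,u)$, whose minimum is denoted by $\underline g$.

The target is absorbing and cost-free. The *record* of $s$ is the list of its controls, with their costs and transition probabilities. Value functions vanish at $t$, and $\|\cdot\|$ is the sup norm. The dynamic programming operator is

$$(TJ)(s)\doteq\min_{u\in U(s)}\Big\{g(s,u)+\sum_{s'}p(s,u,s')J(s')\Big\},\qquad s\ne t.$$

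It is monotone, concave and nonexpansive. A stationary policy is *proper* if it reaches $t$ with probability one from every state. When one exists, the optimal cost function $J^*$ is the unique fixed point of $T$, and $T^kJ\to J^*$ for every $J$ (Bertsekas and Tsitsiklis [4], Bertsekas [3]). A function is *admissible* if $0\le J\le J^*$, and *consistent* if $0\le J\le TJ$. Consistent functions are admissible.

Throughout, $\kappa\ge2$, $0<\epsilon<1$, and

$$\gamma\doteq1-1/\kappa,\qquad K\doteq\min\{k\in\mathbb N:\gamma^k\le\epsilon\}.$$

Thus $(\kappa-1)\ln(1/\epsilon)\le K\le\lceil\kappa\ln(1/\epsilon)\rceil$. An *$\epsilon$-estimate* is a number in the interval $[(1-\epsilon)J^*(s_0),\,J^*(s_0)]$.

We recall the argument of [17]. Suppose that $\|J^*\|/\underline g\le\kappa$. Then $T0\ge J^*/\kappa$, and concavity gives

$$T\big((1-a)J^*\big)\ge(1-a)J^*+aT0\ge(1-\gamma a)J^*,\qquad 0\le a\le1.$$

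By induction, every admissible $J$ satisfies

$$(1-\gamma^k)J^*\le T^kJ\le J^*. \tag{1}$$

Hence $K$ iterations yield an $\epsilon$-estimate.

We write $[N]=\{1,\dots,N\}$, $\log$ for the binary logarithm, and $d_{TV}$ for total variation distance. The expectations of a $[0,1]$-valued function under two laws differ by at most their distance.

## 3. Assumptions

Costs can be rescaled, so a bound on $\|J^*\|/\underline g$ may be expressed as follows.

**Assumption 3.1.** *The model has a proper policy, $\underline g\ge1$, and $\|J^*\|\le\kappa$.*

Let $\mathcal M(n,\kappa)$ be the class of these models with $n$ nontarget states.

**Assumption 3.2.** *The algorithm knows $S,s_0,t,\kappa$ and $\epsilon$. It learns about the model only by visiting states. During a visit it sees the entire record of the state.*

Computation is free, and so is a random string that remains available throughout the run. An algorithm *solves* $\mathcal M(n,\kappa)$ if it returns an $\epsilon$-estimate with probability at least $2/3$ on every model of the class. Resource limits apply to every run.

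Some limit on retained information is necessary, since otherwise one visit per state suffices. We consider two.

A *sweeping algorithm with $B$ bits* visits the states cyclically, in the order in which their records are supplied. A *sweep* is one cycle. Between visits the algorithm retains $B$ bits, which it may overwrite freely. This includes synchronous parallel algorithms with one processor per state, provided that their messages fit in the memory.

An *asynchronous algorithm with $\ell$ bits per state* chooses which state to visit next. It ends each visit by writing a *note*, which is a nonempty binary string. Earlier notes remain available. The next state, the decision to stop and the output are arbitrary functions of the notes and the random string. The total length of the notes is at most $\ell n$, divided among the visits in any way.

A note might contain a new value, a greedy control together with its transition probabilities, or some sampled successors. Policy evaluation on the controls noted so far is free, and so is solving the SSP restricted to them.

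Value iteration fits both definitions. Start from $J\equiv0$ and round each new value down to a multiple of $\epsilon/(\kappa(K+1))$. After $K+1$ iterations the accumulated rounding error is at most $\epsilon/\kappa$. Since $J^*(s_0)\ge1$, (1) bounds the relative error by $\gamma\epsilon+\epsilon/\kappa=\epsilon$. Thus $K+1$ sweeps suffice, with $O(\log(\kappa/\epsilon))$ bits per value.

## 4. Optimality of value iteration

The first result determines the number of sweeps up to an additive constant.

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Let $K\ge5$, $B\ge1$ and*

$$n\ge C_0\,\kappa^2K^3\log^2(BK).$$

*Every sweeping algorithm with $B$ bits that solves $\mathcal M(n,\kappa)$ needs at least $K-3$ sweeps.*

The models behind this theorem are easy if their states are read in the reverse order. The second result shows that freedom to choose the order gains only a constant factor in general.

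**Theorem 4.2.** *Let $K\ge8$, let $\ell$ be a positive integer, and let*

$$n\ge10^5\,\ell\,K^6\kappa^4\epsilon^{-2}\log^2n,\qquad n\ge2. \tag{2}$$

*Every asynchronous algorithm with $\ell$ bits per state that solves $\mathcal M(n,\kappa)$ needs more than $nK/400$ visits.*

**Remarks.** For fixed $\kappa$ and $\epsilon$, Theorem 4.1 allows $B=2^{\Omega(\sqrt n)}$, and Theorem 4.2 allows $\Omega(n^2/\log^2n)$ bits of notes.

The hard models have many controls per state, and they depend on the information limit. They can be described in $B\cdot\mathrm{poly}(K,\log B)$ bits and $\ell n\cdot\mathrm{poly}(\kappa,1/\epsilon,\log n)$ bits, respectively. Up to these factors, an algorithm that beats value iteration on them has room to copy them. Some such condition is unavoidable. On discounted problems, variance reduction needs only polylogarithmically many sweeps if about $\kappa^2$ samples can be stored for every control (Sidford et al. [22], Jin et al. [14]).

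Choice and chance are both needed in Theorem 4.1. A deterministic problem, or a problem with one control per state, reduces to $O(n^2)$ numbers that can be collected in a single sweep.

**Corollary 4.1.** *Both lower bounds also hold (a) for discounted problems with discount factor $\gamma$ and costs in $\{0,1\}$, and (b) for the task of deciding whether a designated control is optimal at $s_0$.*

### 4.1. Proofs

Call a model *plain* if it has the following form. Every cost is one. Each control is given by a distribution $\nu$ on $S$: the next state is $t$ with probability $1/\kappa$, and is drawn from $\nu$ otherwise. Every $s\ne t$ has an *idle* control, for which $\nu$ is concentrated on $s$.

A control *toward* a state, set or tuple $A$ is one whose $\nu$ picks an entry of $A$ uniformly. States with only the idle control can be added to reach any larger value of $n$.

Plain models satisfy Assumption 3.1. The function $v\doteq1-J^*/\kappa$ takes values in $[0,1]$, and Bellman's equation becomes

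$$v(t)=1,\qquad v(s)=\gamma\max_{\nu\in U(s)}\sum_{s'}\nu(s')v(s'). \tag{3}$$

As $\gamma<1$, the term for the idle control can be replaced by zero.

If $\alpha-\beta>\epsilon$, an $\epsilon$-estimate distinguishes $v(s_0)\ge\alpha$ from $v(s_0)\le\beta$. Indeed, it is at most $\kappa(1-\alpha)$ in the first case, and at least $\kappa(1-\beta-\epsilon)$ in the second.

Both proofs use the standard fact that a short message says little about a random entry of a long table.

**Lemma 4.1.** *Let $Z=(Z(x))_{x\in C}$ have independent entries, uniform on a finite set $\mathcal Z$. Let $\Theta$ be independent of $Z$, and let $\Pi$ take at most $4^L$ values. Let $c\in C$ and $\hat z\in\mathcal Z$ be uniform, independent of each other and of $(Z,\Theta,\Pi)$. Then*

$$d_{TV}\big((\Theta,\Pi,c,Z(c)),\ (\Theta,\Pi,c,\hat z)\big)\le\sqrt{L/|C|}.$$

*Proof.* Write $I$ for mutual information. The relative entropy of the first law with respect to the second is

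$$\frac1{|C|}\sum_{x\in C}I(Z(x);\Theta,\Pi)\le\frac{I(Z;\Theta,\Pi)}{|C|}=\frac{I(Z;\Pi\mid\Theta)}{|C|}\le\frac{L\ln4}{|C|}.$$

The first inequality uses the independence of the entries. Pinsker's inequality finishes the proof. □

**The layered models.** Fix positive integers $k,d,N$ and a prime $q\ge d$ with $q^d\ge N$. Choose distinct polynomials $\varphi_1,\dots,\varphi_N$ of degree less than $d$ over $\mathbb F_q$. For $0\le j\le k$ and $x\in[N]$, put

$$S_j\doteq\{j\}\times\mathbb F_q^2,\qquad A_j(x)\doteq\{(j,a,\varphi_x(a)):a\in\mathbb F_q\}.$$

Each $A_j(x)$ has $q$ elements, and two different ones share fewer than $d$.

Take maps $f_1,\dots,f_k:[N]\to[N]$ and $f_{k+1}:[N]\to\{0,1\}$. They define a plain model on $\{t,s_0\}\cup S_0\cup\dots\cup S_k$, with the following non-idle controls.

- Each state of $A_0(1)$ has a control toward $t$.
- For $1\le j\le k$ and $x\in[N]$, each state of $A_j(f_j(x))$ has a control toward $A_{j-1}(x)$.
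- The state $s_0$ has a control toward $A_k(x)$ whenever $f_{k+1}(x)=1$.

Set $z_0=1$ and $z_j=f_j(z_{j-1})$ for $1\le j\le k+1$.

**Lemma 4.2.** *If $z_{k+1}=1$, then $v(s_0)=\gamma^{k+2}$. Otherwise $v(s_0)\le\gamma^{k+2}(k+1)d/q$.*

*Proof.* We show by induction that $v=\gamma^{j+1}$ on $A_j(z_j)$, and that $v\le\gamma^{j+1}\min\{1,jd/q\}$ on the rest of $S_j$. This is clear for $j=0$.

Assume it for $j$. The mean of $v$ over $A_j(z_j)$ is $\gamma^{j+1}$. By the intersection bound, its mean over any other $A_j(x)$ is at most $\gamma^{j+1}\min\{1,(j+1)d/q\}$. For $j<k$, the states with a control toward $A_j(z_j)$ are exactly those of $A_{j+1}(z_{j+1})$, so (3) gives the claim for $j+1$. For $j=k$, the same calculation gives the statement about $s_0$. □

The next lemma is a version of the classical pointer-chasing bound. We include its proof.

**Lemma 4.3.** *Let $N\ge50B(k+1)^4$, and let the maps be independent and uniformly random. Supply the records in the order $s_0,S_k,\dots,S_0$. A sweeping algorithm with $B$ bits and $k$ sweeps guesses $z_{k+1}$ with probability less than $2/3$.*

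*Proof.* Fix the random string and give $f_j$ to player $j$. In each sweep, players $k+1,k,\dots,1$ in turn simulate the algorithm on their records and announce the resulting memory. The remaining records do not depend on the maps.

Let $\Pi_r$ consist of the announcements in the first $r$ sweeps. Let $R_j(\Pi_r)$ be the set of maps $f_j$ that agree with player $j$'s announcements. The inputs that produce $\Pi_r$ form the product of these sets. Hence, given $\Pi_r$, the maps are independent and uniform on their respective sets.

For $0\le r\le k$ and $x\in[N]$, let $h_r(x)$ be the distance from uniform of the law of $f_{r+1}(x)$ given $\Pi_r$. The random function $h_r$ is determined by $R_{r+1}(\Pi_r)$, and $h_0=0$. If $\hat x\in[N]$ is uniform and independent, Lemma 4.1 gives

$$E\,h_r(\hat x)\le\sqrt{Bk(k+1)/N}\le\frac1{7(k+1)}.$$

For $r\ge1$, condition on $\Pi_{r-1}$ and on all maps except $f_r$. This determines $z_{r-1}$. It also determines $h_r$, because players $k+1,\dots,r+1$ speak before player $r$ in sweep $r$. The map $f_r$ is still uniform on $R_r(\Pi_{r-1})$, so $z_r$ is within distance $h_{r-1}(z_{r-1})$ of uniform. Therefore

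$$E\,h_r(z_r)\le E\,h_r(\hat x)+E\,h_{r-1}(z_{r-1}),$$

and so $E\,h_k(z_k)\le1/7$.

Given $\Pi_k$ and $f_1,\dots,f_k$, the output is fixed, while $z_{k+1}$ is within distance $h_k(z_k)$ of a fair bit. The success probability is thus at most $1/2+1/7<2/3$. □

**Proof of Theorem 4.1.** Take $k=K-4$, $N=50B(k+1)^4$ and $d=\lceil\log N\rceil$. Take a prime $q$ between $\lceil\kappa(k+1)d\rceil$ and twice that number. The layered models have

$$(k+1)q^2+1=O\big(\kappa^2K^3\log^2(BK)\big)$$

nontarget states. By Lemma 4.2, the values of $v(s_0)$ in the two cases are separated by at least

$$\gamma^{k+2}(1-1/\kappa)=\gamma^{K-1}>\epsilon.$$

An $\epsilon$-estimate therefore determines $z_{k+1}$. By Lemma 4.3, $k$ sweeps are not enough. □

**The hidden-chain models.** To defeat an adaptive order, we hide each step of a chain at a single unknown state. That state has one useful control among many, and the control can be recognized only after the preceding state has been found.

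Assume the hypotheses of Theorem 4.2, and set

$$G=\Big\lfloor\frac{n-1}4\Big\rfloor,\quad D=\Big\lfloor\frac{K-3}2\Big\rfloor,\quad M=8000\,\ell D^4,\quad h=\lceil3\log n\rceil,\quad b=\Big\lceil\frac{h\kappa^2}{\epsilon}\Big\rceil.$$

Then $G\ge n/5$, $K/4\le D\le K/2$ and $b\le5\kappa^2\epsilon^{-1}\log n$. Condition (2) implies

$$G\ge2b^2D^2M. \tag{4}$$

Besides $t$ and $s_0$, take four disjoint sets $W,V_{\rm odd},V_{\rm even},V_{\rm last}$ of $G$ states each. For $1\le j<D$, let $V_j$ be $V_{\rm odd}$ or $V_{\rm even}$ according to the parity of $j$. Let $V_D=V_{\rm last}$. Thus consecutive sets $V_j$ are disjoint.

Put $C_0=\{(t,1)\}$, and $C_j=V_j\times[M]$ for $1\le j\le D$. Let $\mathcal Z=W^b$. A model is specified by tables

$$X_j:C_j\to\mathcal Z\quad(0\le j<D),\qquad Y_j:C_j\to\mathcal Z\quad(1\le j\le D).$$

We call $X_j(s,a)$ a *key* of $s$, and $Y_j(s,a)$ a *lock* of $s$. The model is plain, with the following non-idle controls.

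- A state of $W$ has a control toward $s$ whenever it occurs in a key of $s$.
- A state has a control toward each of its locks.
- The state $s_0$ has a control toward each individual state of $V_{\rm last}$.

For $0\le r\le D$, define a distribution $P_r$ as follows. Choose positions $c_j\in C_j$ for $0\le j\le D$, and all keys and locks, independently and uniformly. Then overwrite

$$Y_j(c_j):=X_{j-1}(c_{j-1})\qquad\text{for }1\le j\le r. \tag{5}$$

We call the $j$th equality *link $j$*. Write $i_j$ for the state in the pair $c_j$, and put $c=(c_0,\dots,c_D)$ and $X=(X_0,\dots,X_{D-1})$. Expectation under $P_r$ is denoted by $E_r$.

**Lemma 4.4.** *Under $P_D$, always $v(s_0)\ge\gamma^{2D+1}$. Under $P_{D-1}$, $v(s_0)\le\epsilon/\kappa$ with probability at least $1-1/n$.*

*Proof.* Every entry of a key of $i_{j-1}$ has value at least $\gamma v(i_{j-1})$. Link $j$ therefore gives $v(i_j)\ge\gamma^2v(i_{j-1})$. Since $i_0=t$ and $v(s_0)\ge\gamma v(i_D)$, the first claim follows.

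Under $P_{D-1}$, *mark* the states $i_0,\dots,i_{D-1}$ and all entries of all their keys. These states have at most $D^2M$ keys, so at most $bD^2M$ states of $W$ are marked. A lock that was not overwritten is independent of the marked set. By (4), the probability that at least $h$ of its entries are marked is at most

$$\binom bh\Big(\frac{bD^2M}{G}\Big)^h\le2^{-h}\le n^{-3}.$$

There are $DGM\le n^2$ locks. With probability at least $1-1/n$, every lock that was not overwritten has fewer than $h$ marked entries. Suppose that this happens.

All overwritten locks belong to marked states. The controls of $s_0$, the controls of unmarked states of $W$, and the idle controls of unmarked states point only to unmarked states. Hence every control $\nu$ of an unmarked state gives mass at most $h/b$ to the marked set. Let $\bar v$ be the largest value of $v$ at an unmarked state. By (3), $\bar v\le\gamma(h/b+\bar v)$. Therefore $v(s_0)\le\bar v\le\kappa h/b\le\epsilon/\kappa$. □

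Now fix a deterministic asynchronous algorithm with $\ell$ bits per state, and let $\Pi$ be its sequence of notes. There are $4^l/2$ sequences of nonempty strings of total length $l\ge1$. So $\Pi$ takes at most $4^{\ell n}$ values. Put

$$\delta\doteq\sqrt{\frac{\ell n}{GM}}\le\frac1{40D^2}.$$

Number the visits $1,2,\dots$, and let $\sigma_0=0$. Let $\sigma_j$ be the first visit to $i_j$ after time $\sigma_{j-1}$, or $\infty$ if there is none. Let $\Pi_j$ consist of the notes written strictly before time $\sigma_j$, and put

$$\Omega_j\doteq(c,X,\Pi_j).$$

The notes determine the next action of the algorithm. Hence $\Omega_j$ determines $\sigma_1,\dots,\sigma_j$ and $\Omega_0,\dots,\Omega_{j-1}$.

The next lemma says that link $j$ is nearly undetectable before time $\sigma_j$, although $i_j$ may have been visited many times before $\sigma_{j-1}$.

**Lemma 4.5.** *Let $e_j$ be the distance between the laws of $\Omega_j$ under $P_j$ and $P_{j-1}$. Then $e_j\le2(j-1)\delta$ for $1\le j\le D$. In particular, $\sum_je_j\le1/40$.*

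*Proof.* For a state $s$ that has locks, let $Y^s$ be the family of its locks. Under every $P_r$, these families are independent given $(c,X)$, and $X$ determines the records of all states without locks.

A sequence of notes $\tau$ determines which states were visited. Let $R_s(\tau)$ be the set of values of $Y^s$ that would produce the notes of $\tau$ written at $s$. Given $(c,X)$, the event $\{\Pi_j=\tau\}$ is either empty or equal to

$$\bigcap_s\{Y^s\in R_s(\tau)\}. \tag{6}$$

The law of $(c,X)$ is the same under every $P_r$. Given $(c,X)$, the distributions $P_j$ and $P_{j-1}$ differ only in the law of $Y^{i_j}$. As $i_1$ is not visited before $\sigma_1$, we get $e_1=0$.

Let $j\ge2$. Because $i_j\ne i_{j-1}$, no visit in the interval $[\sigma_{j-1},\sigma_j)$ goes to $i_j$. Thus

$$R\doteq R_{i_j}(\Pi_j)=R_{i_j}(\Pi_{j-1}).$$

Let $\rho$ be the law of $Y^{i_j}$ given $(c,X)$ under $P_{j-1}$. Link $j-1$ overwrites a lock of another state, so $\rho$ is also this law under $P_{j-2}$. For $z\in\mathcal Z$, define

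$$\lambda(z)\doteq\frac{\rho(R\mid Y_j(c_j)=z)}{\rho(R)},$$

with $\lambda\equiv1$ if $\rho(R)=0$. The function $\lambda$ is determined by

$$\Gamma\doteq(c,X_0,\dots,X_{j-2},\Pi_{j-1}).$$

Write $z^*=X_{j-1}(c_{j-1})$. By (5) and (6), the law of $\Omega_j$ under $P_j$ has density $\lambda(z^*)$ with respect to its law under $P_{j-1}$. Moreover, $(1-\lambda(z^*))^+$ is a $[0,1]$-valued function of $\Omega_{j-1}$. Therefore

$$e_j=E_{j-1}(1-\lambda(z^*))^+\le e_{j-1}+E_{j-2}(1-\lambda(z^*))^+. \tag{7}$$

We bound the last term. Under $P_{j-2}$, the model and the full sequence $\Pi$ do not depend on $c_{j-1}$ or $c_j$. Let $\hat z\in\mathcal Z$ be uniform and independent of everything else.

First apply Lemma 4.1 to the table $X_{j-1}$ and the position $c_{j-1}$, with $\Theta$ consisting of the other positions and $X_0,\dots,X_{j-2}$. Since $\Gamma$ is a function of $(\Theta,\Pi,c_{j-1})$,

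$$E_{j-2}(1-\lambda(z^*))^+\le\delta+E_{j-2}(1-\lambda(\hat z))^+. \tag{8}$$

Next, apply (6) to $\Pi_{j-1}$ and use Bayes' rule. Under $P_{j-2}$, the law of $Y_j(c_j)$ given $\Omega_{j-1}$ has density $\lambda$ with respect to the uniform law. The same holds given $\Gamma$, because $\Gamma$ is a function of $\Omega_{j-1}$ that determines $\lambda$. Consequently, under $P_{j-2}$,

$$E_{j-2}(1-\lambda(\hat z))^+=d_{TV}\big((\Gamma,Y_j(c_j)),(\Gamma,\hat z)\big)\le\delta. \tag{9}$$

The inequality is Lemma 4.1 for the table $Y_j$ and the position $c_j$, with $\Theta$ again consisting of the other positions and $X_0,\dots,X_{j-2}$.

Together, (7)–(9) give $e_j\le e_{j-1}+2\delta$. Summing, $\sum_je_j\le D^2\delta\le1/40$. □

**Lemma 4.6.** *If the algorithm makes at most $GD/20$ visits, then every event $A$ determined by $\Pi$ satisfies $P_{D-1}(A)-P_D(A)\le11/40$.*

*Proof.* Let $F_j$ be the event that $\sigma_j<\infty$ and $\sigma_j-\sigma_{j-1}\le G/10$. Under $P_{j-1}$, the state $i_j$ is uniform on $G$ states and independent of $(\Pi,\sigma_{j-1})$. Hence $P_{j-1}(F_j)\le1/10$. The event $F_j$ is determined by $\Omega_r$ for every $r\ge j$, so Lemma 4.5 gives

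$$P_{D-1}(F_j)\le\frac1{10}+\sum_{r=j}^{D-1}e_r\le\frac18.$$

If $\sigma_D<\infty$, the $D$ differences $\sigma_j-\sigma_{j-1}$ sum to at most $GD/20$. At least $D/2$ of the events $F_j$ then occur. Markov's inequality yields $P_{D-1}(\sigma_D<\infty)\le1/4$.

When $\sigma_D=\infty$ we have $\Pi_D=\Pi$. Thus $A\cap\{\sigma_D=\infty\}$ is determined by $\Omega_D$, and

$$P_D(A)\ge P_{D-1}(A\cap\{\sigma_D=\infty\})-e_D\ge P_{D-1}(A)-\frac14-\frac1{40}.\qquad\square$$

**Proof of Theorem 4.2.** Suppose that an algorithm solves $\mathcal M(n,\kappa)$ with at most $nK/400\le GD/20$ visits. Since $2D+2\le K-1$,

$$\gamma^{2D+1}>\epsilon/\gamma\ge\epsilon+\epsilon/\kappa.$$

The two cases of Lemma 4.4 are therefore separated by more than $\epsilon$. Let $A$ be the event that the output exceeds $\kappa(1-\gamma^{2D+1})$. Including the algorithm's randomness, correctness gives

$$P_D(A)\le\frac13,\qquad P_{D-1}(A)\ge\frac23\Big(1-\frac1n\Big).$$

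The difference is at least $1/3-1/n>11/40$. This contradicts Lemma 4.6, applied to each value of the random string and then averaged. □

**Proof of Corollary 4.1.** For (a), a plain model has the same Bellman equation as the $\gamma$-discounted problem with transition laws $\nu$, cost zero at the absorbing state $t$, and cost one elsewhere.

For (b), each proof shows that it is hard to distinguish $v(s_0)\ge\alpha$ from $v(s_0)\le\beta$, for fixed $\beta<\alpha\le\gamma$. Give $s_0$ an extra control that moves directly to $t$, at a cost strictly between $\kappa(1-\alpha)$ and $\kappa(1-\beta)$. This cost is at least one. No other state leads to $s_0$, so the new control is suboptimal in the first case and optimal in the second. □

## 5. A bound in terms of the number of states

Since $J^*$ is the largest consistent function, $J^*(s_0)$ is the value of the linear program

$$\max\Big\{J(s_0):\ J\ge0,\quad J(s)\le g(s,u)+\sum_{s'\ne t}p(s,u,s')J(s')\ \text{ for all }s\ne t,\ u\in U(s)\Big\}. \tag{10}$$

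Interior-point methods solve linear programs with $n$ variables in about $\sqrt n$ iterations, up to logarithmic factors in the size, conditioning and accuracy (Lee and Sidford [16]). They can be implemented with about as many passes over the constraints and about $n^2$ words of memory (Liu et al. [18]). The layered models show that a polynomial number of passes is necessary, even for a rough approximation.

**Theorem 5.1.** *Fix an integer $C\ge1$. For infinitely many $n$, there is a family of linear programs with $n$ variables, $n^{C+O(1)}$ constraints and rational coefficients of $O(\log n)$ bits, with the following property. Any algorithm with $n^C$ bits of memory that returns, with probability at least $2/3$, a number between $4/5$ of the optimum and the optimum needs $\Omega_C(n^{1/3})$ passes over the constraints.*

*Proof.* For $k\ge1$, take $d=3C+4$, $\kappa=2(k+2)$, and a prime $q$ between $2d(k+1)$ and $4d(k+1)$. Set

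$$n=(k+1)q^2+1,\qquad B=n^C,\qquad N=50B(k+1)^4.$$

We have $n\le q^3$ and $50(k+1)^4\le q^4$. Hence $N\le q^d$, and the layered models are defined.

Bernoulli's inequality gives $\gamma^{k+2}\ge1/2$. The two cases of Lemma 4.2 are therefore separated by at least $\gamma^{k+2}/2\ge1/4>1/5$. List the constraints of (10) state by state, in the order of Lemma 4.3. That lemma shows that at least $k+1\ge(n/(17d^2))^{1/3}$ passes are needed.

Each state has at most $N+1$ controls. All coefficients are integer multiples of $1/(\kappa q)$ of absolute value at most one. □

## 6. Summary and conclusions

The ratio $\|J^*\|/\underline g$, which Bonet used to bound the running time of value iteration, also determines how often any algorithm with limited storage must consult the model. For large $n$ and polynomial memory, the optimal number of sweeps lies between $K-3$ and $K+1$. With an adaptive order and subquadratically many bits of notes, the optimal number of backups is $\Theta(nK)$. Value iteration attains both upper bounds.

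These are worst-case bounds on access to the model. They do not bound the running time of algorithms that copy and reorganize the whole model, for example into predecessor lists. Theorem 4.2 also requires $1/\epsilon$ to be polynomial in $n$, whereas Theorem 4.1 requires this only of $\log(1/\epsilon)$.

Three questions remain. The first is the gap between $n^{1/3}$ and $n^{1/2}$ in §5. The second is whether Theorem 4.2 holds when notes may have arbitrary polynomial length. The third is whether the bounds survive when every control has only two outcomes, since our constructions use many outcomes to keep the loss per step small.
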